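# Worst-Case Tail-Bound Analysis of Variance Drift Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift theorems turn information about one step of a randomised algorithm into a guarantee on its runtime. Lehre and Lin (2024) showed that a process on $[0,b]$ whose second moment outweighs any drift away from the target by a margin $\delta$ has a hitting time whose tail decays like $e^{-\tau\delta/(eb^2)}$. We determine the best possible tail bound under their assumptions as $b\to\infty$. The hitting time is stochastically dominated by $(1+o(1))(b^2/\delta)S_a$, where $S_a$ is an explicit functional of a Bessel process and $a$ compares the drift with the noise. A matching lower bound holds at every deadline.

The optimal constant in the exponent is $j_{a-1,1}^2/(4a)>1+a/4$ in place of $1/e$, where $j_{a-1,1}$ is the first positive zero of the Bessel function $J_{a-1}$. The steps need only be dominated by a square-integrable random variable. We also give an explicit bound for every finite $b$, and solve the problem exactly when no step size condition is imposed.

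## 1 Introduction

Drift analysis bounds the runtime of a randomised algorithm through the expected change of a potential function [Hajek, 1982; He and Yao, 2001; Kötzing, 2024]. Some algorithms have zero or slightly negative drift and reach their target by fluctuation alone. Examples include random walk algorithms for 2-SAT and graph colouring, and some coevolutionary algorithms.

For such processes, Lehre and Lin [2024] proved a drift theorem with an exponential tail. The constant in the exponent determines how long an algorithm must run to reach a given confidence. This paper asks how large $\Pr(T>\tau)$ can be under their conditions, and which processes are the worst.

### 1.1 Related Works

Tail bounds are known for multiplicative drift [Doerr and Goldberg, 2013], additive drift [Kötzing, 2016] and variable drift [Lehre and Witt, 2021]. The last of these gives a general exponential method in which the user supplies the potential. Our finite-$b$ bound uses a supermartingale of this kind.

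We borrow several ideas from probability theory. Lamperti [1962] obtained Bessel processes as limits of Markov chains with asymptotically zero drift and converging variance. Bessel hitting times are sums of independent exponential variables [Ciesielski and Taylor, 1962; Kent, 1980]. The constant $\pi^2/8$ for sums of independent variables goes back to Chung [1948].

For controlled diffusions, Pestien and Sudderth [1985] and Sudderth and Weerasinghe [1989] showed that the ratio of drift to variance governs optimal play towards a goal. Bäuerle and Bayraktar [2014] proved such results by a time change followed by a pathwise comparison. Their argument is the closest precursor of our main proof.

### 1.2 Our Contributions

Theorem 1 gives the worst-case tail under the conditions of Lehre and Lin, uniformly over all deadlines, up to a factor $1+o(1)$ in the time scale. It also weakens their geometric step size condition to a second-moment condition and drops the finite state space. The process need not be Markov, and its conditional variances need not converge.

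Theorem 2 is a non-asymptotic bound whose rate converges to the optimal one. Corollaries 3 and 4 specialise it to zero drift. Theorem 5 gives the exact answer without a step size condition. All proofs not given in the text are in the appendix.

## 2 Preliminaries

Let $(X_t)_{t\ge0}$ be adapted to $(\mathcal F_t)_{t\geq 0}$, and let $T$ be a stopping time. We write $\mathrm E_t$ and $\Pr_t$ for conditioning on $\mathcal F_t$. For $b>0$, put $\Delta_t=X_{t+1}-X_t$, $Z_t=b-X_t$ and
$$D_t=\mathrm E_t\big(\Delta_t^2-2\Delta_t(b-X_t)\big)=\mathrm E_t\big(Z_{t+1}^2-Z_t^2\big).$$

**Definition 1 (Admissible processes).** Let $\delta,a>0$, and let $\xi\ge0$ be a random variable with $0<\mathrm E\xi^2<\infty$. The pair $(X,T)$ is *admissible* if

- **(A1)** $D_t\ge\delta$ for $t<T$;
- **(A2)** $0\le X_t\le b$ for $t\le T$;
- **(A3)** $\Pr_t(|\Delta_t|\ge j)\le\Pr(\xi\ge j)$ for all $j\ge0$ and $t<T$;
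- **(A4)** $D_t\ge 2a\,\mathrm E_t(\Delta_t^2)$ for $t<T$.

The main example is $T=\inf\{t\mid X_t\le0\}$. Condition (A4) is no extra restriction, since (A1) and (A3) imply it with
$$a=a_0:=\frac{\delta}{2\,\mathrm E\xi^2}.$$
We list it because a larger $a$ is often available. Zero drift gives $a=1/2$, and values $a<1/2$ permit drift away from the target.

**Definition 2 (Bessel rates).** Let $j_{\nu,1}<j_{\nu,2}<\cdots$ be the positive zeros of $J_\nu$. We set
$$\Lambda_k(a)=\frac{j_{a-1,k}^2}{4a},\qquad \Lambda(a)=\Lambda_1(a).$$

For example, $\Lambda(1/2)=\pi^2/8$ and $\Lambda(3/2)=\pi^2/6$. The inequality $j_{\nu,1}^2>(\nu+1)(\nu+5)$ for $\nu>-1$ [Lorch, 1993] gives $\Lambda(a)>1+a/4$.

**Definition 3 (Worst-case profile).** Let $\beta$ be a standard Brownian motion. Let $R$ be the Bessel process of dimension $1+a$ driven by $\beta$ and started at $0$, so that
$$R(\rho)=\beta(\rho)+g(\rho),\qquad g(\rho)=\frac a2\int_0^\rho\frac{du}{R(u)}.$$
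With $H_c=\inf\{\rho\mid R(\rho)=c\}$, define
$$S_a=1-\min_{\rho\le H_1}\beta(\rho),\qquad \Psi_a(s)=\Pr(S_a\ge s).$$

### 2.1 Previous Works and Discussion

Write $s=\tau\delta/b^2$. Theorem 1 of Lehre and Lin [2024] assumes a finite state space, (A1), (A2) and
$$\Pr\nolimits_t(|\Delta_t|\ge j)\le r(1+\eta)^{-j}\qquad(j\ge0,\ t<T).\tag{1}$$
It states that the hitting time of $0$ satisfies $\Pr(T>\tau)\le e^{-s/e}$. This needs a constant prefactor: for $\delta=1$ and integer $b$, the process $X_t=b-\sqrt t$ meets the assumptions and has $T=b^2$. Their rate $1/e$ is unaffected.

Two other rates follow from standard tools.

- Applying multiplicative drift to $b^2-Z_t^2$ gives rate $1$, with a prefactor of order $b^2/\delta$.
- If $|\Delta_t|\le c$, applying the Azuma–Hoeffding inequality to $Z_t^2$, in the manner of Kötzing [2016], gives $\exp(-\frac{a_0}4(s-1)^2/s)$ for $s\ge1$, where $a_0=\delta/(2c^2)$. This has rate $a_0/4$.

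The optimal rate $\Lambda(a_0)$ exceeds the sum of these two.

## 3 A Comparison Method for the Upper Tail

### 3.1 Variance against Negative Drift: The Optimal Tail

We first describe the profile. Let $\mathsf e_1,\mathsf e_2,\dots$ be independent exponential variables of mean one, and put
$$G_a(s)=\Pr\Big(\sum_{k\ge1}\mathsf e_k/\Lambda_k(a)\ge s\Big).$$

**Lemma 1.** *The function $\Psi_a$ equals $1$ on $[0,1]$ and is strictly decreasing on $[1,\infty)$. For all $s\ge0$,*
$$G_a(s)\le\Psi_a(s)\le e\,G_a(s),\qquad e^{-\Lambda(a)s}\le\Psi_a(s)\le e^{1+a-\Lambda(a)s}.$$

To see where $S_a$ comes from, consider $t+(b^2-Z_t^2)/\delta$. This is the time at which the process would finish if, from time $t$ on, $Z^2$ grew by exactly $\delta$ per step. An adversary who wants $T>\tau$ uses as much noise as possible until this quantity exceeds $\tau$, and then switches the noise off. When time is measured by accumulated variance, the noisy process $Z_t^2/b^2$ approaches $R$, and the rescaled finishing time approaches $1-\beta$. Our main theorem says that no admissible process does better.

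**Theorem 1.** *Fix $\delta$, $a$, $\xi$ and $\gamma\in(0,1)$. There is $b_0$ such that the following hold for all $b\ge b_0$ and all $\tau\ge0$.*

*(i) Every admissible pair satisfies*
$$\Pr(T>\tau)\le\Psi_a\Big((1-\gamma)\frac{\tau\delta}{b^2}\Big).$$

*(ii) Suppose that $a\ge a_0$ and that $\xi$ is bounded below by a positive constant. Then some admissible pair, with a finite state space and $T=\inf\{t\mid X_t\le0\}$, satisfies*
$$\Pr(T>\tau)\ge\Psi_a\Big((1+\gamma)\frac{\tau\delta}{b^2}\Big).$$

Condition (1) forces $r\ge1$ unless $T=0$. It is then exactly (A3) with $\xi=(\ln r+\mathsf e_1)/\ln(1+\eta)$. So under the hypotheses of Lehre and Lin, part (i) applies with
$$a=\frac{\delta\,\ln^2(1+\eta)}{2\big(1+(1+\ln r)^2\big)}.$$
Part (ii) shows that the result is optimal for all $\delta,\eta>0$ and $r>1$. In particular, $\Lambda(a)$ is the best constant in the exponent as $b\to\infty$.

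The threshold $b_0$ is not explicit. The next theorem holds for all values of the parameters, which may therefore depend on $b$.

**Theorem 2.** *Assume (A1), (A2), (A4), and $\mathrm E_t\big(|\Delta_t|^3e^{2a|\Delta_t|/b}\big)\le w$ for $t<T$. For an integer $\tau\ge0$, put*
$$\kappa=\frac{2aw}{b\delta},\qquad\alpha=\frac a{1+2a\kappa},\qquad s=\frac{\tau\delta}{(1+\kappa)b^2}.$$
*Then*
$$\Pr(T>\tau)\le\exp\big(1+\alpha-\Lambda(\alpha)s\big).$$
*Moreover, if $s\ge1$, then $\Pr(T\ge\tau)\le\exp\big(-\Lambda(\alpha)(s-1-\ln s)\big)$.*

Since $|\Delta_t|\le b$, condition (A3) and dominated convergence give
$$\mathrm E_t|\Delta_t|^3\le b\,\mathrm E\big(\xi^2\min\{1,\xi/b\}\big)=o(b).\tag{2}$$
So for fixed $\delta,a,\xi$ we may take $w=o(b)$. As $\Lambda$ is smooth (Lemma 2),
$$\Lambda(\alpha)/(1+\kappa)=\Lambda(a)-o(1).\tag{3}$$
The error is $O(1/b)$ if $\mathrm E\xi^3<\infty$.

### 3.2 Standard Variance Drift

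We now exclude drift away from the target.

**Corollary 3.** *Fix $\delta$ and $\xi$. Assume (A2), (A3) and $\mathrm E_t(\Delta_t^2)\ge\delta$ for $t<T$. Then for all integers $\tau\geq0$,*
$$\Pr(T>\tau)\le\exp\Big(\frac32-(C-o(1))\frac{\tau\delta}{b^2}\Big),$$
*with $C=\pi^2/8$ if $\mathrm E_t\Delta_t\le0$ for $t<T$, and $C=\pi^2/2$ if $\mathrm E_t\Delta_t=0$ for $t<T$. The error term is independent of $\tau$, and is $O(1/b)$ if $\mathrm E\xi^3<\infty$.*

The constants of Lehre and Lin for one and two absorbing states are $1/e$ and $2/e$. Ours cannot be increased. The survival probability of simple random walk on $\{0,\dots,b\}$ decays like $\cos^\tau(\pi/(2b))$ with one absorbing and one reflecting end, and like $\cos^\tau(\pi/b)$ with two absorbing ends.

Larger values of $a$ arise when the noise is spread over many directions.

**Corollary 4.** *Fix $c,\delta>0$, $d\ge1$ and $\lambda<\Lambda(d/2)$. Let $(U_t)$ be a martingale in a Euclidean space, with steps of length at most $c$. Suppose the conditional covariance matrices of its steps satisfy $\operatorname{tr}\Sigma_t\ge\max\{\delta,\,d\|\Sigma_t\|_{\rm op}\}$. Let $|U_0|<\ell$ and $T=\inf\{t\mid |U_t|\ge\ell\}$. If $\ell\ge\ell_0(c,\delta,d,\lambda)$, then for all integers $\tau\ge0$,*
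$$\Pr(T>\tau)\le\exp\big(1+d/2-\lambda\tau\delta/\ell^2\big).$$

### 3.3 Standard Drift

Without a step size condition, the problem has an elementary exact solution. The first case below is essentially Markov's inequality.

**Theorem 5.** *Let $(Y_t)$ be adapted, with $Y_0=y\in[1,m]$, $Y_t\in[0,m]$ for $t\le T$, and $\mathrm E_t(Y_t-Y_{t+1})\ge1$ for $t<T$. Put $k=\lfloor m\rfloor$. For every integer $n\ge1$,*
$$\Pr(T>n)\le\begin{cases}\min\{1,(y-1)/n\}&\text{if }n\le k,\\[2pt] \frac{y-1}k\,(1-1/m)^{n-k}&\text{if }n>k.\end{cases}$$
*For all $y,m,n$, equality holds for the hitting time of $0$ of some process with finitely many states.*

The bijection $Y_t=(b^2-Z_t^2)/\delta$ turns (A1) and (A2) into these conditions with $m=b^2/\delta$. Hence (A1) and (A2) alone give $\Pr(T>n)\le e^{1-n\delta/b^2}$. The improvement from rate $1$ to rate $\Lambda(a)$ is exactly what the step size condition contributes.

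## 4 Applications to Random 2-SAT and Graph Colouring

We revisit two examples of Lehre and Lin, using the potentials of Papadimitriou [1991] and McDiarmid [1993]. Both examples can also be analysed by comparison with simple random walk. They show that the general theorem recovers the random walk's exponent. Below, $T$ counts iterations and $un^2$ is an integer.

### 4.1 Applications to Random 2-SAT

Given a satisfiable formula on $n$ variables, the algorithm repeatedly flips a uniformly random variable of an unsatisfied clause. Let $X_t$ be the Hamming distance to a fixed satisfying assignment. Before termination, $|\Delta_t|=1$ and $\mathrm E_t\Delta_t\le0$. Corollary 3 with $b=n$ and $\delta=1$ gives
$$\Pr(T>un^2)\le\exp\big(3/2-(\pi^2/8-O(1/n))u\big).$$
The drift theorem of Lehre and Lin gives rate $1/e$.

### 4.2 Applications to Graph Colouring

Given a 3-colourable graph on $n$ vertices, the algorithm maintains a 2-colouring and repeatedly recolours a uniformly random vertex of a monochromatic triangle. Fix a proper 3-colouring with classes $C_1,C_2,C_3$. Let $X_t$ count the vertices of $C_1$ with colour 1 and those of $C_2$ with colour 2.

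Each triangle meets each class once, so $\Delta_t$ is uniform on $\{-1,0,1\}$ before termination. Corollary 3 with $b=n$ and $\delta=2/3$ gives
$$\Pr(T>un^2)\le\exp\big(3/2-(\pi^2/3-O(1/n))u\big).$$
Their rate is $4/(3e)$.

## 5 Conclusion

The worst-case tail under variance drift is given by the one-parameter family $\Psi_a$, and its exponential rate is determined by a Bessel zero. Two questions remain open. One is the rate of convergence in Theorem 1. The other is a matching lower bound for Theorem 2 when $a$ grows with $b$.

## A Definitions and Theorems

We use three standard results.

**Bessel zeros** [Watson, 1944, Chapter XV]. For $\nu>-1$, the zeros $j_{\nu,k}$ are simple and satisfy $j_{\nu,k}<j_{\nu+1,k}$. With $(x)_i$ denoting the rising factorial,
$$\sum_{i\ge0}\frac{(-z^2/4)^i}{i!\,(\nu+1)_i}=\prod_{k\ge1}\Big(1-\frac{z^2}{j_{\nu,k}^2}\Big).\tag{4}$$

**Bessel processes** [Revuz and Yor, 1999, Chapter XI]. The squared Bessel equation has a unique strong solution. In dimension $1+a>1$, its square root satisfies the equation in Definition 3, with $g$ finite and continuous. The pair $(\beta,R)$ is invariant under Brownian scaling.

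Since $R\ge\beta$, each $H_c$ is finite. By scaling,
$$S^{(c)}:=c-\min_{\rho\le H_c}\beta(\rho)\quad\text{has the law of }cS_a.\tag{5}$$

**Martingale invariance principle** [Durrett and Resnick, 1978; Helland, 1982]. Consider a sequence of square-integrable martingales $M$ with $M_0=0$ and predictable quadratic variations $V$. For each, let $(K(\rho))_{\rho\ge0}$ be a non-decreasing right-continuous family of finite stopping times with $K(0)=0$. Suppose that for all $\rho,x>0$, in probability, $V_{K(\rho)}\to\rho$ and
$$\sum_{k<K(\rho)}\mathrm E_k\big((M_{k+1}-M_k)^2;\ |M_{k+1}-M_k|>x\big)\to0.$$
Then $M_{K(\cdot)}$ converges in law to Brownian motion in the Skorokhod space $D[0,\infty)$.

Our potential function is
$$F_a(x)=\sum_{i\ge0}\frac{(-ax)^i}{i!\,(a)_i}=\prod_{k\ge1}\Big(1-\frac x{\Lambda_k(a)}\Big).$$
Comparing coefficients gives $\sum_k1/\Lambda_k(a)=1$, so $\Lambda(a)>1$. It also shows that, for every real $\lambda$, the function $f(q)=F_a(\lambda q)$ satisfies
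$$f'(q)+\frac qa f''(q)=-\lambda f(q).\tag{6}$$

**Lemma 2.** *Write $F=F_a$ and $\Lambda=\Lambda(a)$. On $[0,\Lambda]$ we have $0\le F\le1$, $F'<0$, $F''>0$ and $0\le-F'''/F''\le a/\Lambda$. Moreover, $-F'(\Lambda)\ge e^{-a}$, and $\Lambda$ is a smooth function of $a$.*

*Proof.* Differentiating the series and using (4) gives
$$(-1)^iF^{(i)}(x)=\frac{a^i}{(a)_i}\prod_k\Big(1-\frac x{x_{i,k}}\Big),\qquad x_{i,k}=\frac{j_{a-1+i,k}^2}{4a}.$$
The numbers $x_{i,k}$ increase strictly with $i$, which gives the signs. Taking logarithmic derivatives on $[0,\Lambda]$ gives
$$0\le-\frac{F'''}{F''}=\sum_k\frac1{x_{2,k}-x}\le\sum_k\frac1{x_{1,k}-x}=-\frac{F''}{F'}.$$
The right-hand side increases with $x$, and by (6) it equals $a/\Lambda$ at $x=\Lambda$. Integrating $-F''/F'\le a/\Lambda$ from $F'(0)=-1$ gives $-F'(\Lambda)\ge e^{-a}$. Smoothness follows from the implicit function theorem. ∎

For an admissible pair, put $h=\delta/b^2$ and take the Doob decomposition
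$$Q_k:=Z_{k\wedge T}^2/b^2=Q_0+A_k+M_k.$$
Here $A_0=M_0=0$, $M$ is a martingale, and $A_{k+1}-A_k=D_k/b^2\ge h$ for $k<T$. Let $V$ be the predictable quadratic variation of $M$.

**Lemma 3.** *Fix $\delta,a,\xi$ and $s,\varepsilon>0$. Take any sequence of admissible pairs with $b\to\infty$, and put $n=\lfloor s/h\rfloor$. On extensions of the probability spaces there are Brownian motions $\beta$ for which the following event $\mathcal E$ has probability tending to one:*

- *$|M_k-\beta(V_k)|\le\varepsilon$ for all $k\le n$;*
- *each of $\beta,R,g$ oscillates by at most $\varepsilon$ on each interval $[V_k,V_{k+1}]$ with $k<n$.*

*Proof.* Let $\mu^2=\mathrm E\xi^2$. Before $T$ we have $|Q_{k+1}-Q_k|\le2|\Delta_k|/b$. So $|M_{k+1}-M_k|$ is conditionally stochastically dominated by $2(\xi+\mu)/b$. Also $V_{k+1}-V_k\le4\mu^2/b^2$, and hence $V_n=O(1)$.

Replace the increments of $M$ after time $n$ by independent fair steps $\pm1/b$. Put $V'_k=V_k+k/b^3$ and $K(\rho)=\max\{k\mid V'_k\le\rho\}$. Since $V'$ is predictable and strictly increasing, $K(\rho)$ is a stopping time and $K(0)=0$.

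We have $K(\rho)\le n+\rho b^2$, so $V_{K(\rho)}=\rho+O(1/b)$. For large $b$, the Lindeberg sum is at most a constant times
$$\mathrm E\big((\xi+\mu)^2;\ \xi+\mu>xb/2\big),$$
which tends to zero. Thus $M_{K(\cdot)}$ converges in law to Brownian motion.

The limit is continuous. So, by Skorokhod's representation theorem, we can extend each probability space by a Brownian motion $\beta$ such that $M_{K(\cdot)}-\beta\to0$ locally uniformly in probability.

For $k\le n$ we have $M_k=M_{K(V'_k)}$ and $V'_k-V_k=O(1/b)$. Both claims follow because $(\beta,R,g)$ has continuous paths and a law independent of $b$. ∎

This coupling is only used path by path, so $\beta$ need not be adapted to $(\mathcal F_t)$.

## B Omitted Proofs

### Proof of Lemma 1

We omit the parameter $a$ from the notation. Put $\Theta=g(H_1)$. For $\lambda<0$, Itô's formula and (6) show that $e^{\lambda g}F(\lambda R)$ is a local martingale. It is bounded up to $H_1$, so
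$$\mathrm Ee^{\lambda\Theta}=1/F(\lambda)=\prod_k(1-\lambda/\Lambda_k)^{-1}.$$
Thus $\Theta$ has the law of $\sum_k\mathsf e_k/\Lambda_k$, and $\mathrm E\Theta=1$.

The martingale $1-\beta=g+1-R$, stopped at $H_1$, lies in $[0,1+\Theta]$. It is therefore uniformly integrable, with final value $\Theta$ and maximum $S$. This gives $G\le\Psi$. Doob's inequality gives
$$\Psi(s)\le\frac{\mathrm E(\Theta-x)^+}{s-x}\qquad(x<s).$$

We now use a log-concavity argument known from Pinelis [1998] and Bentkus [2004]. Finite sums of independent exponential variables have log-concave densities, and hence log-concave tails. So their limit $G$ is log-concave on $\mathbb R$.

If $G(s)=1$, then $\Psi(s)\le eG(s)$ is trivial. Otherwise there is $\mu>0$ with $G(u)\le G(s)e^{-\mu(u-s)}$ for all real $u$. Taking $x=s-1/\mu$ gives
$$\Psi(s)\le\mu\int_x^\infty G(u)\,du\le eG(s).$$

Keeping only $\mathsf e_1$ gives $G(s)\ge e^{-\Lambda s}$. Conditioning on $\mathsf e_2,\mathsf e_3,\dots$ and using Lemma 2 gives
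$$G(s)\le e^{-\Lambda s}\prod_{k\ge2}(1-\Lambda/\Lambda_k)^{-1}=\frac{e^{-\Lambda s}}{\Lambda|F'(\Lambda)|}\le e^{a-\Lambda s}.$$

Clearly $S\ge1$. For $s\ge1$, let $\sigma$ be the first time that $1-\beta=s$, so that $\{S\ge s\}=\{\sigma\le H_1\}$. Fix $x>0$. After $\sigma$, with conditional probability $x/(1+x)$, the motion $\beta$ rises by $1$ before it falls by $x$. Since $g$ is non-decreasing, $R$ has then reached $1$, and $S<s+x$. Hence $\Psi(s+x)\le\Psi(s)/(1+x)<\Psi(s)$. ∎

### Proof of Theorem 2

Write $F=F_\alpha$ and $\Lambda=\Lambda(\alpha)$. Put
$$B=(1+\kappa)b^2,\qquad W_t=(Z_t^2+\kappa b^2)/B\in[0,1].$$
Fix $0<\lambda\le\Lambda$ and let $f(q)=F(\lambda q)$. By Lemma 2, on $[0,1]$ we have $0\le f\le1$, the function $f''$ is positive and decreasing, and $|(\ln f'')'|\le\alpha\le a$.

Let $t<T$, and abbreviate the values at times $t$ and $t+1$ by $Z,W$ and $Z',W'$. Then
$$|W'-W|=|\Delta_t|(Z+Z')/B\le2|\Delta_t|/b.$$
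There are two cases.

- If $Z'<Z$, then $(Z+Z')^2\le4Z^2$, and $f''\le f''(W)e^{2a|\Delta_t|/b}$ on $[W',W]$.
- If $Z'\ge Z$, then $(Z+Z')^2\le4Z^2+4b|\Delta_t|$, and $f''\le f''(W)$ on $[W,W']$.

In both cases, Taylor's theorem gives
$$f(W')\le f(W)+f'(W)(W'-W)+\frac{2f''(W)}{B^2}\Big(Z^2\Delta_t^2e^{2a|\Delta_t|/b}+b|\Delta_t|^3\Big).$$
Using $e^x\le1+xe^x$, (A4) and (A1) gives
$$\mathrm E_t\big(\Delta_t^2e^{2a|\Delta_t|/b}\big)\le\frac{D_t}{2a}+\kappa\delta\le\frac{D_t}{2\alpha},\qquad b\,\mathrm E_t|\Delta_t|^3\le\frac{\kappa b^2\delta}{2a}\le\kappa b^2\frac{D_t}{2\alpha}.$$
Since $\mathrm E_t(W'-W)=D_t/B$, equation (6) with parameter $\alpha$ yields
$$\mathrm E_tf(W')\le f(W)+\frac{D_t}B\Big(f'(W)+\frac W\alpha f''(W)\Big)=\Big(1-\frac{\lambda D_t}B\Big)f(W)\le e^{-\lambda\delta/B}f(W).\tag{7}$$

*First bound.* Take $\lambda=\Lambda$ and $p=\Lambda\delta/B$, so that $p\tau=\Lambda s$. Iterating (7) gives $\mathrm E(f(W_n);T>n)\le e^{-pn}$. Convexity, $f(1)=0$ and Lemma 2 give $f(q)\ge\Lambda e^{-\alpha}(1-q)$.

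Up to time $T$, the process $W$ is at most $1$ and gains at least $\delta/B$ per step in expectation. Summing these gains from time $n$ on gives
$$\mathrm E(T-n)^+\le\frac B\delta\,\mathrm E(1-W_n;\,T>n)\le\frac{e^{\alpha-pn}}p.$$
Let $m=\lceil1/p\rceil$ and $n=\tau+1-m$. If $n<0$, then $p\tau<1$ and the bound is trivial. Otherwise, Markov's inequality gives
$$\Pr(T>\tau)=\Pr(T-n\ge m)\le\frac{e^{\alpha-p\tau+p(m-1)}}{mp}\le e^{1+\alpha-p\tau}.$$

*Second bound.* For $\lambda<\Lambda$, inequality (7), optional stopping and $f\ge F(\lambda)>0$ give $\mathrm Ee^{\lambda\delta T/B}\le1/F(\lambda)$. We optimise as in Janson [2018]. Convexity of $-\ln(1-x)$ and $\sum_k1/\Lambda_k(\alpha)=1$ give
$$-\ln F(\lambda)\le-\sum_k\frac\Lambda{\Lambda_k(\alpha)}\ln\Big(1-\frac\lambda\Lambda\Big)=-\Lambda\ln\Big(1-\frac\lambda\Lambda\Big).$$
For $s>1$, apply Markov's inequality with $\lambda=\Lambda(1-1/s)$. The case $s=1$ is trivial. ∎

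### Proof of Theorem 1

Write $\Psi=\Psi_a$, $\Lambda=\Lambda(a)$, $h=\delta/b^2$ and $s=\tau h$. Let $P_b(s)$ be the supremum of $\Pr(hT>s)$ over all admissible pairs.

**Step 1: upper bound at a fixed deadline.** We show that
$$\limsup_{b\to\infty}P_b(s)\le\Psi(s')\qquad\text{whenever }0<s'<s.\tag{8}$$
Fix $\varepsilon>0$, take any sequence of admissible pairs with $b\to\infty$, and apply Lemma 3. For $k<T$, put $h_k=A_{k+1}-A_k\ge h$. Using $(Z_k+Z_{k+1})^2\le4Z_k^2+4b|\Delta_k|$, (A4) and (2), we get for large $b$
$$V_{k+1}-V_k\le\frac{4Q_k\mathrm E_k\Delta_k^2}{b^2}+\frac{4\mathrm E_k|\Delta_k|^3}{b^3}\le\frac{2h_k}a(Q_k+\varepsilon).\tag{9}$$

Work on $\mathcal E\cap\{T>n\}$, and put $\Gamma_k=g(V_k)-Q_0-A_k$. Then $\Gamma_0\le0$ and
$$|R(V_k)-Q_k-\Gamma_k|\le\varepsilon\qquad(k\le n).$$
We claim that $\Gamma_k\le4\varepsilon$ for all $k\le n$. This follows by induction from two cases.

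- If $\Gamma_k\le3\varepsilon$, then $\Gamma_{k+1}\le4\varepsilon$, by the oscillation bound on $g$.
- If $\Gamma_k>3\varepsilon$, then $R\ge Q_k+\varepsilon$ throughout $[V_k,V_{k+1}]$. By (9) and the definition of $g$, we have $g(V_{k+1})-g(V_k)\le h_k$. So $\Gamma_{k+1}\le\Gamma_k$.

Since $Q_k\le1$, it follows that $R\le1+6\varepsilon$ on $[0,V_n]$. Thus $V_n<H_c$ for $c=1+7\varepsilon$. Also
$$nh\le A_n\le1-M_n\le1+\varepsilon-\beta(V_n).$$
Once $h\le\varepsilon$, this gives $s\le c-\beta(V_n)\le S^{(c)}$. By (5),
$$\Pr(hT>s)=\Pr(T>n)\le\Psi(s/c)+o(1).$$
The sequence of pairs and $\varepsilon$ were arbitrary, so (8) follows.

**Step 2: the extremal processes.** In Steps 2–4 we assume the hypotheses of (ii). Fix $\varepsilon\in(0,1/6)$ and put $v=\delta/(2a)\le\mathrm E\xi^2$. Define
$$\bar\zeta=\sqrt{v/\mathrm E\xi^2}\,\min\{\xi,\ell\},\qquad\zeta=(1-\varepsilon/8)\bar\zeta,$$
where the constant $\ell$ is so large that $\mathrm E\zeta^2\ge(1-\varepsilon/2)v$. Then $\bar\zeta$ is bounded, $\bar\zeta\le\xi$ and $\mathrm E\bar\zeta^2\le v$. Moreover, $\bar\zeta-\zeta$ is bounded below by a positive constant.

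The states are the integers $0\le y\le y_0:=\lfloor(b^2-b)/\delta\rfloor$. State $y$ represents
$$Z=\sqrt{b^2-\delta y}\ge\sqrt b,\qquad X=b-Z,\qquad Q=1-hy.$$
We start at $y_0$ and stop at $0$. There are two kinds of step.

- A *plain step* moves from $y$ to $y-1$.
- A *noisy step* is allowed only when $2\sqrt b\le Z\le b-\sqrt b$. It moves to $y-1\pm L$, where the sign is fair and $L=\lfloor2Z\zeta/\delta\rfloor$ uses a fresh independent copy of $\zeta$.

A plain step changes $Z$ by $O(b^{-1/2})$. A noisy step changes $Z^2$ by $\mp2Z\zeta+O(1)$, and hence changes $Z$ by $\mp\zeta+O(b^{-1/2})$. So for large $b$, both steps stay in the state space, and $|\Delta_t|$ is stochastically dominated by $\bar\zeta$. Both have $D_t=\delta=2av\ge2a\mathrm E_t\Delta_t^2$. Every adapted choice of steps therefore gives an admissible pair of the type required in (ii).

Let $(Y_k)$ be the chain that takes a noisy step whenever one is allowed. For a noisy step,
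$$V_{k+1}-V_k=h^2\mathrm E_kL^2=\frac{2h}a\Big(Q_k\frac{\mathrm E\zeta^2}v+O(1/b)\Big).$$
This chain takes plain steps only when $Q_k<4/b$ or $Q_k>(1-b^{-1/2})^2$. Hence, for large $b$,
$$\Big|V_{k+1}-V_k-\frac{2h}aQ_k\Big|\le\frac{2h}a\varepsilon\qquad\text{whenever }Q_k\le1-\varepsilon.\tag{10}$$

**Step 3: lower bound at a fixed deadline.** Fix $s>0$. Follow $Y$ until the first $k\le T$ with $h(k+Y_k)>s$, and take only plain steps afterwards. If such a $k$ exists, the new hitting time is $T^*=k+Y_k>s/h$. We show that
$$\liminf_{b\to\infty}\Pr(hT^*>s)\ge\Psi(s/c),\qquad c=1-6\varepsilon.\tag{11}$$

Apply Lemma 3 to the unmodified chain, with $b$ so large that $Q_0,h\le\varepsilon$. By (5), it suffices to find such a $k$ on $\mathcal E\cap\{S^{(c)}\ge s\}$. Let $\sigma\le T$ be the first $k$ with $Q_k>1-\varepsilon$. If $\sigma>n$, then $Y_n\ge1$ and $k=n$ works.

Suppose that $\sigma\le n$. For $k\le\sigma$, put $\Gamma_k=Q_0+kh-g(V_k)$. Then $\Gamma_0\le\varepsilon$ and $|Q_k-R(V_k)-\Gamma_k|\le\varepsilon$. For $k<\sigma$ there are again two cases.

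- If $\Gamma_k\le3\varepsilon$, then $\Gamma_{k+1}\le\Gamma_k+h\le4\varepsilon$.
- If $\Gamma_k>3\varepsilon$, then $0\le R<Q_k-\varepsilon$ throughout $[V_k,V_{k+1}]$. By (10), $g$ increases by at least $h$ on this interval. So $\Gamma_{k+1}\le\Gamma_k$.

Thus $\Gamma_\sigma\le4\varepsilon$, so $R(V_\sigma)\ge Q_\sigma-5\varepsilon>c$ and $H_c\le V_\sigma$. Hence there is $\rho\le V_\sigma$ with $c-\beta(\rho)\ge s$. On $\mathcal E$, some $k\le\sigma$ has $M_k\le\beta(\rho)+2\varepsilon$. For this $k$,
$$h(k+Y_k)=1-Q_0-M_k\ge1-3\varepsilon-\beta(\rho)>s.$$
This proves (11).

**Step 4: lower bound at distant deadlines.** Let $\lambda_+>\Lambda$. We show that for a suitable $\varepsilon$ and all large $b$, the chain $Y$ satisfies
$$\Pr(hT>s)\ge\tfrac12e^{-\lambda_+s}\qquad\text{for all }s\ge0.\tag{12}$$

Choose $\Lambda<\lambda<\min\{\lambda_+,\Lambda_2(a)\}$. Then $\theta:=-F_a(\lambda)/2>0$. Put $f(q)=F_a(\lambda q)+\theta$. On $[0,1]$ we have $f\le f(0)=1+\theta$ and $f(1)<0$. By (6),
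$$f'+(q/a)f''=-\lambda f+\lambda\theta.$$
Take $\varepsilon$ so small that $f<0$ on $[1-\varepsilon,1]$ and $\varepsilon\max_{[0,1]}|f''|\le a\lambda\theta/2$.

Before $T$, the increments of $Q$ are $O(1/b)$ and have mean $h$. When $Q_k\le1-\varepsilon$, Taylor's theorem and (10) give, for large $b$,
$$\mathrm E_kf(Q_{k+1})\ge(1-\lambda h)f(Q_k)+h\lambda\theta/2-O(b^{-3})\ge(1-\lambda h)f(Q_k).$$
The positive part $f^+$ vanishes on $[1-\varepsilon,1]$. So $\mathrm E_kf^+(Q_{k+1})\ge(1-\lambda h)f^+(Q_k)$ in every state. For every $n$ we obtain
$$(1+\theta)\Pr(T>n)\ge\mathrm Ef^+(Q_n)\ge(1-\lambda h)^nf(Q_0).$$
Since $f(Q_0)\to1+\theta$, and $1-\lambda h\ge e^{-\lambda_+h}$ for large $b$, this proves (12).

**Step 5: uniformity in the deadline.** Choose
$$(1-\gamma)\Lambda<\lambda_-<\Lambda<\lambda_+<(1+\gamma)\Lambda.$$
By Theorem 2 and (3), for large $b$ we have $P_b(s)\le e^{2+a-\lambda_-s}$ for all $s\ge0$. Compare this bound and (12) with the exponential bounds of Lemma 1. This proves (i) and (ii) for all $s\ge s_1$, where $s_1$ does not depend on $b$. It remains to treat $s\le s_1$.

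Part (i) is trivial if $(1-\gamma)s\le1$. Cover $[1/(1-\gamma),s_1]$ by finitely many subintervals $[x,y]$ with $(1-\gamma)y<x$. Since $(1-\gamma)y\ge1$, inequality (8) and the strict monotonicity in Lemma 1 give
$$\limsup_{b\to\infty}P_b(x)<\Psi((1-\gamma)y).$$
So for large $b$ and all $s\in[x,y]$, we have $P_b(s)\le P_b(x)\le\Psi((1-\gamma)s)$.

For part (ii), the process with only plain steps has $hT=hy_0\to1$. This settles $s\le1/(1+\gamma/2)$. Cover $[1/(1+\gamma/2),s_1]$ by finitely many subintervals $[x,y]$ with $y<(1+\gamma)x$. For each, apply Step 3 at deadline $y$, with $\varepsilon$ so small that $y/c<(1+\gamma)x$. Since $(1+\gamma)x>1$, inequality (11) and Lemma 1 give
$$\liminf_{b\to\infty}\Pr(hT^*>y)>\Psi((1+\gamma)x).$$
So for large $b$ and all $s\in[x,y]$, we have $\Pr(hT^*>s)\ge\Psi((1+\gamma)s)$.

Only finitely many lower bounds on $b$ were imposed, and we take $b_0$ to be the largest. ∎

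### Proof of Corollary 3

If $\mathrm E_t\Delta_t\le0$, then $D_t\ge\mathrm E_t\Delta_t^2\ge\delta$. So (A1) and (A4) hold with $a=1/2$. Apply Theorem 2 and (3), with $\Lambda(1/2)=\pi^2/8$.

If $\mathrm E_t\Delta_t=0$, consider $\min\{X_t,b-X_t\}$ on $[0,b/2]$. Its steps are at most $|\Delta_t|$, and its distance from $b/2$ is $|X_t-b/2|$. The square of this distance has drift $\mathrm E_t\Delta_t^2$. So the same argument applies with $b/2$ in place of $b$. ∎

### Proof of Corollary 4

Choose $a<d/2$ with $\Lambda(a)>\lambda$. Put $Z_t=\sqrt{|U_t|^2+\ell}$, $b=\sqrt{(\ell+c)^2+\ell}$ and $X_t=b-Z_t$. Then (A2) holds, and $D_t=\operatorname{tr}\Sigma_t\ge\delta$.

The map $u\mapsto\sqrt{|u|^2+\ell}$ has gradient of norm at most $1$ and Hessian of norm at most $\ell^{-1/2}$. Hence $|\Delta_t|\le c$ and, for large $\ell$,
$$\mathrm E_t\Delta_t^2\le\|\Sigma_t\|_{\rm op}+O(\ell^{-1/2})\le D_t/(2a).$$
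Theorem 2, equation (3) and $b/\ell\to1$ give the claim. ∎

### Proof of Theorem 5

Put $u_t=\mathrm E(Y_t;T>t)$ and $p_t=\Pr(T>t)$. The assumptions give $0\le u_{t+1}\le u_t-p_t$ and $u_t\le mp_t$. Hence $u_1\le y-1$ and $u_{t+1}\le(1-1/m)u_t$. For $1\le i\le n$,
$$(n-i+1)p_n\le p_i+\dots+p_n\le u_i\le(y-1)(1-1/m)^{i-1}.$$
Taking $i=\max\{1,n-k+1\}$ gives the bound.

For equality when $n\le k$, move first to $n$ with probability $\min\{1,(y-1)/n\}$, and to $0$ otherwise. Then descend by $1$ per step.

For equality when $n>k$, use the following moves, sending all remaining probability to $0$.

1. At time $1$, move to $m$ with probability $(y-1)/m$.
2. At each of the times $2,\dots,n-k$, stay at $m$ with probability $1-1/m$.
3. At time $n-k+1$, move to $k$ with probability $(m-1)/k$.
4. Afterwards, descend by $1$ per step.

Every step has drift $1$, and $T=n+1$ with probability $\frac{y-1}k(1-1/m)^{n-k}$. ∎
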